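# Withdrawn Discoveries when the Benjamini-Hochberg Procedure is Rerun on a Growing Set of Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that tests are added to a study one at a time, and that the Benjamini-Hochberg (BH) procedure is rerun after each addition. The positive call fraction is known to converge almost surely, so the call made on any one test eventually stops changing. We ask how many discoveries are withdrawn along the way. For independent tests in the two-group mixture model, we prove that the number of withdrawals in the first $m$ stages is almost surely asymptotic to $\rho m$, with an explicit $\rho>0$. Its fluctuations have order $m^{3/4}$, and their limit is a non-normal variance mixture built from Brownian local times. The withdrawals fall on only of order $\sqrt m$ tests. The probability that a given test is withdrawn more than $n$ times is asymptotic to $2\rho/n$, so the number of times has infinite mean. Finally, any reporting rule which differs from the BH list by $d$ calls on average must withdraw at a rate of order at least $1/d$, and updating in batches attains this order.

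*Keywords:* Multiple testing; false discovery rate; LLN; martingale CLT; local time; random walk in random scenery

## 1 Introduction

Biomarker panels are extended, screens are run plate by plate, and public databases grow for years. An investigator who wants a current list of discoveries will naturally apply the procedure of Benjamini and Hochberg (1995) to all of the p-values in hand. Each such list controls the false discovery rate (FDR). The lists are not nested, however. A finding announced at one stage can be missing at the next, although its own p-value has not changed.

The strong laws of Izmirlian (2018) suggest that this is a passing nuisance. They concern a single growing sequence of tests, and the proof for the true positive fraction rests on the fact that each individual call converges almost surely. We study how the calls converge. It turns out that the rate of withdrawal does not decrease to zero as the study grows, and that the $\sqrt m$ normal asymptotics which hold for the numbers of true and false calls fail for the number of withdrawals.

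## 2 Definitions and Notation

### 2.1 Mixed distribution of the p-values

Let $(\xi_i,P_i)$, $i\ge1$, be i.i.d., where $\xi_i$ indicates a non-null test and $\mathbb P\{\xi_i=1\}=r\in(0,1)$. Null p-values are uniform. Non-null p-values have a continuous concave CDF $G_A$ with $G_A(0)=0$, as is the case under a monotone likelihood ratio. The mixed CDF is $G(t)=(1-r)t+rG_A(t)$.

Fix a nominal FDR $f\in(0,1)$ and put $f_0=(1-r)f$. We work with $U_i=P_i/f$, which has CDF $H(u)=G(fu)$ and nonincreasing density $h$.

We assume throughout that $h(0+)>1$, which says that $f$ exceeds the critical value of Chi (2007). Then $H(u)=u$ has a unique positive root $\gamma$, and $\gamma<1$ because $H(1)<1$. We also assume that $h$ is Lipschitz near $\gamma$, as it is for $z$- and $t$-tests. Put

$$\kappa=h(\gamma),\qquad \omega^2=\gamma(1-\gamma),\qquad \tau=\frac{\omega}{1-\kappa}.$$

By concavity, $f_0\le\kappa<1$.

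### 2.2 Numbers of positive calls and withdrawals

At stage $k$ the BH procedure is applied to $P_1,\dots,P_k$. It makes $J_k=\max\{j:P^k_{(j)}\le jf/k\}$ positive calls, where $P^k_{(j)}$ are the order statistics and $\max\emptyset=0$. The positive call fraction (PCF) is $\gamma_k=J_k/k$, and the list of discoveries is $\mathcal L_k=\{i\le k:U_i\le\gamma_k\}$.

**Definition 2.1.** For $m\le\infty$, the number of times that test $i$ has been *withdrawn* by stage $m$ is

$$K_{i,m}=\#\{k<m:\ i\in\mathcal L_k\setminus\mathcal L_{k+1}\}.$$

**Definition 2.2.** The *number of withdrawals*, the corresponding sum of squares, and the *number of affected tests* are

$$R_m=\sum_iK_{i,m},\qquad Q_m=\sum_iK_{i,m}^2,\qquad D_m=\#\{i:K_{i,m}\ge1\}.$$

**Definition 2.3.** If the list is published only after every $b$ tests, the number of withdrawals is

$$R^{(b)}_m=\sum_{k\in b\mathbb N,\ k+b\le m}|\mathcal L_k\setminus\mathcal L_{k+b}|.$$

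## 3 Notions of stability for a growing set of tests

### 3.1 Consistency of the list

Genovese and Wasserman (2002) showed that $\gamma_m\to\gamma$ in probability. Chi (2007) proved a law of the iterated logarithm for $\gamma_m$, and Neuvial (2008) proved central limit theorems for the procedure. Izmirlian (2018) gave strong laws and CLTs for the PCF and the true and false positive fractions. The constant $\tau^2$ above is the asymptotic variance of the PCF in that paper.

These results locate $\gamma_m$ on the scale $m^{-1/2}$. A withdrawal is caused by a movement of order $1/m$, so they do not determine even the order of $R_m$.

### 3.2 Procedures which never withdraw

Fischer, Xu and Ramdas (2024) point out that rerunning BH does not give nested lists, and they discuss the cost of reversing a rejection. They and Fisher (2021) construct procedures which never reverse one, by giving the tests summable weights. Zrnic et al. (2020) apply BH within separate batches at varying levels. These papers avoid withdrawals by changing the procedure. We know of no earlier limit theorem for the number of withdrawals made by BH itself.

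### 3.3 The plug-in withdrawal rate

A heuristic suggests the first-order answer. At $u=\gamma_k$, the count $\#\{i\le k:U_i\le u\}$ meets the line $ku$. With probability about $1-\gamma$ the next test is not called, and the line rises by about $\gamma$ while the count stays fixed. Moving the threshold left by $x/k$ lowers the line by $x$ and the count by about $\kappa x$. Balance requires $x=\gamma/(1-\kappa)$, which suggests the rate

$$\rho=\frac{\kappa\,\gamma(1-\gamma)}{1-\kappa}=\kappa\tau\omega.\tag{3.1}$$

The steps are far from independent, because the threshold passes repeatedly over the same p-values. This resembles the random walk in random scenery of Kesten and Spitzer (1979) and Borodin (1979), where the exponent $3/4$ and variance mixing by squared local time originate. Their theorems do not apply here, since our scenery grows with time and also determines the motion of the walk. We use instead the reversed filtration which Storey, Taylor and Siegmund (2004) employed for a single BH threshold, and apply it to all stages at once.

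Section 4 states the results, and Section 5 evaluates them for a micro-array design. Section 6 is a discussion. The proofs are in the appendix.

## 4 Theoretical Results

### 4.1 Law of Large Numbers

#### LLN for the number of withdrawals

For $b\ge1$ let

$$\rho_b=\frac{\kappa}{1-\kappa}\cdot\frac1b\,\mathbb E\big(b\gamma-\mathrm{Bin}(b,\gamma)\big)_+ .$$

Then $\rho_1=\rho$, and $\rho_b\sim\kappa\tau/\sqrt{2\pi b}$ as $b\to\infty$.

**Theorem 4.1.** *Almost surely, $R_m/m\to\rho$ and, for each $b$, $R^{(b)}_m/m\to\rho_b$. The fraction of withdrawals which remove a false discovery satisfies*

$$\frac1{R_m}\sum_i(1-\xi_i)K_{i,m}\longrightarrow\frac{f_0}{\kappa}\quad\text{a.s.}$$

**Remark 4.2.** The limit $f_0/\kappa$ is the local FDR (Efron et al., 2001) at the limiting threshold. Since $\kappa\ge f_0$, the number of withdrawals per standing discovery, $\rho/\gamma$, is at least $(1-\gamma)f_0/(1-f_0)$. Raising the average power therefore does not eliminate withdrawals.

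#### The cost of staying near the BH list

Let $\mathcal L'_k\subseteq\{1,\dots,k\}$ be any sequence of reported lists, possibly depending on future data. Define its number of withdrawals and its average distance from BH by

$$R'_m=\sum_{k<m}|\mathcal L'_k\setminus\mathcal L'_{k+1}|,\qquad d=\limsup_m\frac1m\sum_{k\le m}|\mathcal L'_k\,\triangle\,\mathcal L_k|.$$

**Corollary 4.3.** *The following hold almost surely.*

*(a) Every such sequence satisfies $\liminf R'_m/m\ge\sup_b(\rho_b-d/b)$. The bound is positive for every finite $d$, and is asymptotic to $\kappa^2\tau^2/(8\pi d)$ as $d\to\infty$.*

*(b) Suppose the threshold is updated only at multiples of $b$, so that $\mathcal L'_l=\{i\le l:U_i\le\gamma_k\}$ for $k\le l<k+b$ and $k\in b\mathbb N$. Then $R'_m/m\to\rho_b$ and $d=2b^{-1}\sum_{j=1}^{b-1}j\rho_j$. As $b\to\infty$, the product $\rho_b\,d$ tends to $2\kappa^2\tau^2/(3\pi)$.*

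### 4.2 Limit Distribution of $R_m$; Withdrawals of Individual Tests

Let $B$ be a standard Brownian motion and $\varphi_\epsilon$ the $N(0,\epsilon)$ density. For a path $x$, put

$$L^\epsilon(x;s,y)=\int_s^1\varphi_\epsilon\big(x(t)-yt\big)\,dt .$$

Let $L(s,y)$ be a jointly measurable version of the $L^2$ limit of $L^\epsilon(B;s,y)$ as $\epsilon\downarrow0$. This is the local time at zero of $B_t-yt$ during $[s,1]$. Define

$$V=\int_0^1\int_{-\infty}^\infty L(s,y)^2\,dy\,ds .$$

**Theorem 4.4.** *Let $Z$ be standard normal and independent of $V$. Then*

$$\frac{R_m-\rho m}{m^{3/4}}\ \xrightarrow{\ \mathcal D\ }\ \sqrt{\kappa\tau^3V}\;Z,\qquad \operatorname{var}(R_m)\sim\frac{\sqrt{2\pi}}{3}\,\kappa\tau^3m^{3/2}.$$

*The limit is not normal. Normality is restored by an observable random scaling:*

$$\frac{(1-\kappa)(R_m-\rho m)}{\sqrt{Q_m}}\ \xrightarrow{\ \mathcal D\ }\ N(0,1).$$

The last theorem describes how unevenly the withdrawals are shared among the tests.

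**Theorem 4.5.** *(a) For each fixed $i$, $K_{i,\infty}$ is almost surely finite, and*

$$\mathbb P\{K_{i,\infty}>n\}\sim\frac{2\rho}{n}\qquad(n\to\infty).$$

*In particular, $\mathbb EK_{i,\infty}=\infty$.*

*(b) The expected number of affected tests satisfies $\mathbb ED_m\sim\sqrt{2\pi}\,\kappa\tau\sqrt m$.*

A positive density of p-values at the threshold similarly causes the infinite expected runtime of Monte Carlo multiple tests (Hahn, 2018). There the p-values are estimated, whereas here they are known and the threshold moves.

## 5 Numerical Illustration

Take $m=54{,}675$, the micro-array size considered by Izmirlian (2018), with $r=0.05$, $f=0.15$ and two-sided $z$-tests having a common effect size. Table 1 evaluates the limiting formulas at three values of the limiting average power, $G_A(\gamma f)$. The entries are asymptotic approximations and are not simulated.

| Average power | $\kappa$ | Discoveries $\gamma m$ | Withdrawals $\rho m$ | s.d. of $R_m$ | $\mathbb ED_m$ | $f_0/\kappa$ |
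|---|---|---|---|---|---|---|
| 0.60 | 0.32 | 1,910 | 870 | 260 | 51 | 0.44 |
| 0.80 | 0.24 | 2,550 | 780 | 240 | 40 | 0.59 |
| 0.95 | 0.17 | 3,030 | 600 | 200 | 28 | 0.82 |

*Table 1: Limiting formulas when BH is rerun after every test.*

At 80% average power there are about three withdrawals for every ten final discoveries. They involve about forty tests, and about two fifths of them remove a true discovery.

## 6 Discussion

Convergence of the BH list is compatible with a constant rate of withdrawal. The band of unsettled p-values narrows like $m^{-1/2}$, but it holds of order $\sqrt m$ tests, and the threshold crosses each of these of order $\sqrt m$ times. These repeated crossings also produce the variance of order $m^{3/2}$.

In practice, publishing after every $b$ tests keeps the exact FDR guarantee at each publication and divides the withdrawal rate by a factor of order $\sqrt b$. By Corollary 4.3, no rule at the same average distance from BH improves on this by more than a constant factor. We have not determined the best constant, and we have not treated dependent tests.

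## 7 Appendix: Proofs

The letters $c,C$ denote positive constants. They may depend on the model and on fixed parameters, such as a moment order or a batch size. Write $N_k(u)=\#\{i\le k:U_i\le u\}$. The definition of the procedure gives

$$\gamma_k=\max\{u\in[0,1]:N_k(u)\ge ku\},\qquad N_k(\gamma_k)=k\gamma_k.\tag{7.1}$$

### 7.1 Crossings of the threshold

Let $\Delta_k=\sup_u|N_k(u)/k-H(u)|$.

**Lemma 7.1.** *We have $|\gamma_k-\gamma|\le C\Delta_k$, and*

$$\Big\|\max_{k\le m}k\Delta_k\Big\|_2\le C\sqrt m,\qquad \mathbb P\Big\{\sup_{k\ge n}\Delta_k\ge x\Big\}\le Ce^{-cnx^2}.$$

*Proof.* Concavity gives $u-H(u)\ge(1-\kappa)(u-\gamma)$, so $\gamma_k\le\gamma+\Delta_k/(1-\kappa)$ by (7.1). It also gives $H(u)-u\ge c(\gamma-u)$ on $[\gamma/2,\gamma]$. If $\Delta_k\le c\gamma/2$, it follows that $\gamma_k\ge\gamma-\Delta_k/c$. Otherwise $\gamma-\gamma_k\le\gamma\le2\Delta_k/c$.

The inequality $\mathbb P\{\Delta_m>x\}\le2e^{-2mx^2}$ (Massart, 1990) implies $\mathbb Ee^{m\Delta_m^2}\le3$. Since $k\Delta_k$ is a submartingale, Doob's inequality gives $\mathbb P\{\max_{k\le m}k\Delta_k\ge z\}\le3e^{-z^2/m}$. This proves the $L^2$ bound. Summing over the blocks $2^jn\le k\le2^{j+1}n$ proves the last bound. ∎

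Define the number of downcrossings of the level $u$ by

$$X_{i,m}(u)=\#\{k:\ i\le k<m,\ \gamma_{k+1}<u\le\gamma_k\}.$$

Then $K_{i,m}=X_{i,m}(U_i)$, and $X_{i,m}(u)=0$ for $u>1$. At a downcrossing, one of $\gamma_k,\gamma_{k+1}$ is at least as far from $\gamma$ as $u$ is. Hence

$$\mathbb P\{X_{n,\infty}(u)\ge1\}\le Ce^{-cn(u-\gamma)^2}.\tag{7.2}$$

By (7.1), the event $\{\gamma_k\ge u\}$ depends on the data only through the variables $U_j\vee u$. Thus $X_{i,m}(u)$ has the same law given $U_i=u$ as given $U_i\le u$. For $\psi\ge0$ this gives

$$\mathbb E\,\psi(K_{i,m},U_i)=\int\mathbb E\big[\psi(X_{i,m}(u),u)\mid U_i\le u\big]\,h(u)\,du.\tag{7.3}$$

Next we express a downcrossing in terms of a Bernoulli walk. For $0<u\le w\le1$, call the index $j$ *free* if $U_j\notin(u,w]$, and put

$$\beta_k=\Big\lceil\min_{u\le v\le w}\{kv-N_k(v)+N_k(u)\}\Big\rceil .$$

This is determined by the non-free indices up to $k$ and their values. We always have $|\beta_{k+1}-\beta_k|\le1$, and $\beta_{k+1}\ge\beta_k$ if $k+1$ is free. When $\gamma_k\le w$, the inequality $\gamma_k\ge u$ is equivalent to $N_k(u)\ge\beta_k$. So, when $\gamma_k,\gamma_{k+1}\le w$,

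$$\gamma_{k+1}<u\le\gamma_k\iff N_k(u)=N_{k+1}(u)=\beta_k\ \text{ and }\ \beta_{k+1}=\beta_k+1.\tag{7.4}$$

**Lemma 7.2.** *Let $p\ge1$ be an integer.*

*(a) For $u\in[\gamma/2,1]$ and $m\le\infty$, $\ \|X_{1,m}(u)\|_p\le C\min(\sqrt m,|u-\gamma|^{-1})$.*

*(b) $\sum_i\mathbb E[K_{i,\infty}^p;\,U_i<\gamma/2]<\infty$.*

*(c) For all $i$ and $0<x\le1$,*

$$\mathbb EK_{i,m}^2\le C\sqrt m,\qquad\mathbb EK_{i,m}^4\le Cm^{3/2},\qquad\mathbb E[K_{i,m}^2;\,|U_i-\gamma|>x]\le C/x .$$

*Proof.* (a) Take $w=1$, so that (7.4) always applies, and let $E_l=\{N_l(u)=\beta_l\}$. For $0\le k<l$, condition on $U_1,\dots,U_k$ and on the non-free indices in $(k,l]$ with their values. This fixes $\beta_l$.

The increment $N_l(u)-N_k(u)$ is then binomial with $F$ trials, where $F$ is the number of free indices in $(k,l]$. Its success probability $H(u)/(H(u)+1-H(1))$ is bounded away from 0 and 1, so its largest atom is at most $C(1+F)^{-1/2}$. The variable $F$ is itself binomial, with $l-k$ trials and success probability at least $H(\gamma/2)$. Thus $\mathbb E(1+F)^{-1}\le C/(l-k)$, and

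$$\mathbb P(E_l\mid U_1,\dots,U_k)\le C(l-k)^{-1/2}.$$

Expanding $(\sum_{l\le m}1_{E_l})^p$ over ordered indices gives $\|X_{1,m}(u)\|_p\le C\sqrt m$.

By Cauchy-Schwarz and (7.2), it follows that $\|X_{n,2n}(u)\|_p\le C\sqrt n\,e^{-cn(u-\gamma)^2}$. Summing over $n=2^j$ gives the bound $C/|u-\gamma|$.

(b) On $\{U_i<\gamma/2\}$ we have $K_{i,\infty}\le\sum_{k>i}1\{\gamma_k<\gamma/2\}$. By Lemma 7.1, this sum has $L^p$ norm at most $Ce^{-ci}$.

(c) Use (7.3), with (a) for $u\ge\gamma/2$, where $h/H$ is bounded, and with (b) for $u<\gamma/2$. ∎

### 7.2 A martingale decomposition

Let $\mathcal F_u=\sigma(U_j\vee u:j\ge1)$, with the usual augmentation, and let time run in the direction of decreasing $u$. The counting processes $1\{U_i\ge u\}$ have no common jumps, and they have intensities $1\{U_i\le u\}h(u)/H(u)$.

The process $X_{i,m}(u)$ is bounded and adapted. It changes value only at the finitely many deterministic points $l/k$ with $l\le k\le m$. It is therefore predictable after modification at those points, which almost surely contain no $U_i$. Consequently

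$$Y_m=R_m-\sum_i\int X_{i,m}(u)\,1\{U_i\le u\}\frac{h(u)}{H(u)}\,du$$

is the terminal value of a square integrable martingale whose jumps are the $K_{i,m}$. Its optional variation is $Q_m$, and its predictable variation is

$$\langle Y_m\rangle=\sum_i\int X_{i,m}(u)^2\,1\{U_i\le u\}\frac{h(u)}{H(u)}\,du.\tag{7.5}$$

Lemma 7.2(c) gives

$$\mathbb EY_m^2=\mathbb EQ_m=O(m^{3/2}),\qquad\mathbb E\big(Q_m-\langle Y_m\rangle\big)^2=\sum_i\mathbb EK_{i,m}^4=O(m^{5/2}).\tag{7.6}$$

More generally, fix $1\le j\le b$, and let $k$ run through one residue class modulo $b$, subject to $1\le k\le m-j$. Let $I_k=(\gamma_{k+j},\gamma_k]$, which may be empty, and put

$$n_k=\#\{i\le k:U_i\in I_k\}=|\mathcal L_k\setminus\mathcal L_{k+j}|,\qquad A_k=\int_{I_k}N_k(u)\frac{h(u)}{H(u)}\,du .$$

Let $\tilde R_m=\sum_kn_k$ and $\tilde Y_m=\sum_k(n_k-A_k)$. For $j=b=1$ these are $R_m$ and $Y_m$. In general $\tilde Y_m$ is constructed as above from the integrands $\#\{k\ge i:u\in I_k\}$. These are at most $X_{i,m}(u)$, so $\mathbb E\tilde Y_m^2=O(m^{3/2})$.

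**Lemma 7.3.** *We have*

$$\big\|(1-\kappa)(\tilde R_m-j\rho_jm/b)-\tilde Y_m\big\|_2=O(m^{3/5}\log m),$$

*and $\tilde R_m/m\to j\rho_j/b$ almost surely. The same holds with $I_k=(\gamma_k,\gamma_{k+j}]$, in which case $n_k$ counts the old tests which join the list.*

*Proof.* Let $\nu_k(u)=N_{k+j}(u)-N_k(u)$. By (7.1),

$$\eta_k:=j\gamma_{k+j}-\nu_k(\gamma_{k+j})=N_k(\gamma_{k+j})-k\gamma_{k+j}.$$

If $\gamma_{k+j}\ge\gamma_k$, the maximality of $\gamma_k$ gives $\eta_k\le0$. If $\gamma_{k+j}<\gamma_k$, then $\eta_k=k|I_k|-n_k$. In that case the maximality of $\gamma_{k+j}$ gives $\nu_k(\gamma_k)<j\gamma_k$, and so $\eta_k>-j|I_k|$. In both cases,

$$\big|\,k|I_k|-n_k-(\eta_k)_+\big|\le j\,|\gamma_{k+j}-\gamma_k|,\qquad k|I_k|\le n_k+j.\tag{7.7}$$

Put $\delta_k=k^{-2/5}$. Let $\Omega_k$ be the event that $\Delta_k$, $|\gamma_k-\gamma|$ and $|\gamma_{k+j}-\gamma|$ are all at most $\delta_k$. By Lemma 7.1, $\mathbb P(\Omega_k^c)\le Ce^{-ck^{1/5}}$. Define

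$$\zeta_k=(j\gamma-\nu_k(\gamma))_+,\qquad\chi_k=\nu_k(\gamma+\delta_k)-\nu_k(\gamma-\delta_k).$$

On $\Omega_k$, for large $k$, we have $A_k=(\kappa+O(\delta_k))\,k|I_k|$ and $|(\eta_k)_+-\zeta_k|\le j\delta_k+\chi_k$. Together with (7.7), this gives

$$\big|(1-\kappa)n_k-\kappa\zeta_k-(n_k-A_k)\big|\le C\delta_k(1+n_k)+\chi_k\quad\text{on }\Omega_k.\tag{7.8}$$

The left side always has $L^4$ norm $O(k)$, because $A_k\le-\sum_{i\le k}\log H(U_i)$, a sum of standard exponentials. The events $\Omega_k^c$ and the small values of $k$ therefore contribute $O(1)$ in $L^2$ altogether.

To bound $n_k$, suppose that $\Omega_k$ holds and $n_k=n\ge1$. By (7.7), one of the $k$ intervals

$$\big((l-n-j)/k,\ l/k\big]\cap[\gamma-\delta_k,\gamma+\delta_k],\qquad1\le l\le k,$$

contains at least $n$ of $U_1,\dots,U_k$. For large $k$, each interval has expected count at most $(n+j)(1+\kappa)/2$. Since $\kappa<1$, Chernoff's bound gives $\mathbb P(\Omega_k,\,n_k=n)\le Cke^{-cn}$. Hence $\|n_k1_{\Omega_k}\|_2=O(\log k)$.

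The $\chi_k$ are independent and bounded, with means $O(\delta_k)$, so $\|\sum\chi_k\|_2=O(m^{3/5})$. The $\zeta_k$ are i.i.d. and bounded, with $\kappa\,\mathbb E\zeta_k=(1-\kappa)j\rho_j$. Summing (7.8) now proves the $L^2$ estimate.

It follows that $\mathbb E(\tilde R_m/m-j\rho_j/b)^2=O(m^{-1/2})$. The Borel-Cantelli lemma gives almost sure convergence along $m=n^3$. The monotonicity of $\tilde R_m$ extends it to all $m$.

Finally, let $I_k=(\gamma_k,\gamma_{k+j}]$. When this is nonempty, $k|I_k|-n_k=-\eta_k$, so (7.7) holds with the negative part of $\eta_k$. We likewise take the negative part in $\zeta_k$, which does not change its mean. The integrands now count upcrossings and are at most $X_{i,m}(u)+1$, so again $\mathbb E\tilde Y_m^2=O(m^{3/2})$. The rest of the argument is unchanged. ∎

**Proof of Theorem 4.1.** The first two limits are Lemma 7.3 with $j=b$.

Given all the $U_i$, the $\xi_i$ are independent, and $\xi_i=0$ with probability $f_0/h(U_i)$. Put

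$$R^0_m=\sum_i(1-\xi_i)K_{i,m},\qquad\bar R_m=\sum_iK_{i,m}f_0/h(U_i).$$

Then $\mathbb E(R^0_m-\bar R_m)^2\le\mathbb EQ_m=O(m^{3/2})$. A test withdrawn at step $k$ has $U_i$ between $\gamma_{k+1}$ and $\gamma_k$, and these tend to $\gamma$. Thus $\bar R_m/R_m\to f_0/\kappa$ almost surely. The same subsequence argument, applied to the nondecreasing sequence $R^0_m$, gives $R^0_m/m\to\rho f_0/\kappa$. ∎

**Proof of Corollary 4.3.** (a) We have

$$\mathcal L_k\setminus\mathcal L_{k+b}\subseteq(\mathcal L_k\setminus\mathcal L'_k)\cup(\mathcal L'_k\setminus\mathcal L'_{k+b})\cup(\mathcal L'_{k+b}\setminus\mathcal L_{k+b}).$$

Sum the cardinalities over $k\le m-b$. By Lemma 7.3, applied to each residue class, the left side gives $(b\rho_b+o(1))m$. The right side gives at most $bR'_m+\sum_{k\le m}|\mathcal L'_k\triangle\mathcal L_k|$. This proves the bound.

(b) Let $k\in b\mathbb N$ and $j<b$. The lists $\mathcal L'_{k+j}$ and $\mathcal L_{k+j}$ differ at the tests whose $U_i$ lies between $\gamma_k$ and $\gamma_{k+j}$. Summed over $k$, those with $i\le k$ number $(2j\rho_j/b+o(1))m$, by the two versions of Lemma 7.3. Those with $i>k$ number $o(m)$, since $\gamma_k\to\gamma$ and $H$ is continuous. Summing over $j$ gives $d$. In the same way, $R'_m=R_m^{(b)}+o(m)$.

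The remaining assertions follow from $\rho_b\sim\kappa\tau/\sqrt{2\pi b}$. ∎

### 7.3 Convergence of crossings to local time

For $0<s<1$ and $y\in\mathbb R$, put $u_m(y)=\gamma+\tau y/\sqrt m$ and $w_m=\gamma+m^{-2/5}$. Define

$$L_m(s,y)=\frac{X_{\lceil ms\rceil,m}(u_m(y))}{\omega\sqrt m},\qquad B_m(t)=\frac{N_{\lfloor mt\rfloor}(w_m)-\lfloor mt\rfloor H(w_m)}{\omega\sqrt m}.$$

The process $B_m$ is $\mathcal F_{w_m}$-measurable and converges in distribution to $B$.

**Lemma 7.4.** *For fixed $s$ and $y$,*

$$\lim_{\epsilon\downarrow0}\ \limsup_m\ \mathbb E\big(L_m(s,y)-L^\epsilon(B_m;s,y)\big)^2=0.\tag{7.9}$$

*The inner limit superior is bounded uniformly in $\epsilon$, in $y$, and in $s$ bounded away from 0. Moreover, $L_m(s,y)\to L(s,y)$ in distribution, and*

$$\mathbb P\{L_m(s,y)>0\}\to\mathbb P\{B_t=yt\text{ for some }t\in[s,1]\}.$$

*These last two statements also hold conditionally on $U_{i_m}\le u_m(y)$, for any deterministic indices $i_m$.*

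*Proof.* Use the window $u=u_m(y)$, $w=w_m$. Let $\mathcal G$ be generated by the non-free indices up to $m$ and their values.

The sequential empirical process $m^{-1/2}(N_{\lfloor mt\rfloor}(v)-\lfloor mt\rfloor H(v))$ converges weakly to a Gaussian process with continuous paths (Bickel and Wichura, 1971). Since $w-u\to0$, there are events $\mathcal A_m\in\mathcal G$ with probability tending to 1 on which

$$\max_{k\le m}\ \sup_{u\le v\le w}\big|N_k(v)-N_k(u)-k(H(v)-H(u))\big|=o(\sqrt m),\tag{7.10}$$

with a deterministic right side. We condition on $\mathcal G$, and all estimates below are uniform on $\mathcal A_m$.

There are $O(m^{3/5})$ non-free indices. At the free indices, the indicators $1\{U_j\le u\}$ are independent, with success probability $H(u)/(H(u)+1-H(w))\to\gamma$. By (7.10), and because $h\le1$ on the window,

$$\beta_k=ku+o(\sqrt m),\qquad\mathbb E[N_k(u)\mid\mathcal G]=kH(u)+o(\sqrt m).$$

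Also $u-H(u)=\omega y/\sqrt m+O(1/m)$. Therefore $W_k=(N_k(u)-\beta_k)/(\omega\sqrt m)$ satisfies, uniformly in $k\le m$,

$$\mathbb E[W_k\mid\mathcal G]=-yk/m+o(1),\qquad W_k=B_m(k/m)-yk/m+o(1).\tag{7.11}$$

Let $e_k$ indicate that $k+1$ is free and $\beta_{k+1}=\beta_k+1$. It is $\mathcal G$-measurable, and

$$\sum_{l<k}e_l=\beta_k+O(m^{3/5})=\gamma k+o(m).\tag{7.12}$$

With sums over $\lceil ms\rceil\le k<m$, define

$$\Lambda_0=\frac1m\sum_k\frac{e_k}{\gamma}\cdot\omega\sqrt m\,1\{W_k=0\}\cdot\frac{1\{U_{k+1}>w\}}{1-\gamma},\qquad\Lambda_\epsilon=\frac1m\sum_k\varphi_\epsilon(W_k).$$

By Lemma 7.1, with probability tending to 1 we have $\gamma_k\le w$ for all $k\ge ms$. In that case (7.4) shows that $\omega\sqrt m\,\Lambda_0$ counts exactly the downcrossings with $k+1$ free. Each remaining downcrossing requires $W_k=0$, an event of conditional probability $O(m^{-1/2})$, and there are $O(m^{3/5})$ candidates. Hence $L_m-\Lambda_0\to0$ in probability. By (7.11), also $\Lambda_\epsilon-L^\epsilon(B_m)\to0$ in probability.

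We claim that, for fixed $\epsilon,\epsilon'\ge0$,

$$\mathbb E[\Lambda_\epsilon\Lambda_{\epsilon'}\mid\mathcal G]\to\Gamma(\epsilon,\epsilon'):=\int_s^1\!\!\int_s^1q_{\epsilon,\epsilon'}(t,t')\,dt\,dt'.\tag{7.13}$$

Here $q_{\epsilon,\epsilon'}(t,t')$ is the density at the origin of $(B_t-yt,\ B_{t'}-yt')$, after independent centered normal errors with variances $\epsilon,\epsilon'$ are added to the two coordinates.

To prove the claim, fix $\delta>0$ and first consider pairs of indices with $|k-l|\ge\delta m$. Apply the de Moivre-Laplace local limit theorem to the two conditionally independent binomial increments of $N_\cdot(u)$. It is uniform for success probabilities in a compact subset of $(0,1)$. Each factor $1\{U_{k+1}>w\}/(1-\gamma)$ has conditional mean tending to 1 and fixes only one trial. By (7.11), the expected product of the two summands is $q_{\epsilon,\epsilon'}(k/m,l/m)+o(1)$, multiplied by whichever of the weights $e_k/\gamma$, $e_l/\gamma$ are present. By (7.12), the weighted sums converge to the integral over $|t-t'|\ge\delta$.

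Now consider pairs with $|k-l|<\delta m$. If $\epsilon$ or $\epsilon'$ is positive, one summand is bounded and the other has bounded mean, so these pairs contribute $O(\delta)$. Suppose $\epsilon=\epsilon'=0$, and let $l$ be the $j$th index after $k$ with $e_l=1$. There are at least $j-1$ free indices in $(k+1,l]$. Thus $W_l=0$ has probability at most $C/\sqrt j$ given $\mathcal G$ and $U_1,\dots,U_{k+1}$. These pairs contribute at most

$$Cm^{-1/2}\Big(1+\sum_{j\le\delta m}j^{-1/2}\Big)=O(\sqrt\delta)+o(1).$$

Letting $\delta\downarrow0$ proves (7.13).

The covariance determinant gives $q_{\epsilon,\epsilon'}(t,t')\le(2\pi)^{-1}(s|t-t'|)^{-1/2}$. So $\Gamma\le Cs^{-1/2}$, and $\Gamma$ is continuous at $(0,0)$ by dominated convergence. The variables $L_m$ are bounded in $L^4$ by Lemma 7.2, and $L^\epsilon$ is bounded, so the exceptional events contribute nothing to (7.9). Its inner limit superior is therefore at most

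$$\Gamma(0,0)-2\Gamma(0,\epsilon)+\Gamma(\epsilon,\epsilon).$$

This proves (7.9) and the uniform bound. Convergence of $L_m$ in distribution follows.

That convergence gives $\liminf\mathbb P\{L_m>0\}\ge\mathbb P\{L>0\}$. Conversely, outside the exceptional events, $L_m>0$ forces $W_k=0$ for some $k\ge ms$. By (7.11), $\limsup\mathbb P\{L_m>0\}$ is then at most the probability that $B_t-yt$ vanishes on $[s,1]$. The two bounds agree, because $B_1\ne y$ almost surely and local time grows immediately after the first zero following $s$.

Finally, the event $\{U_{i_m}\le u\}$ has probability bounded below, and changing one $U_i$ changes $B_m$ by $O(m^{-1/2})$. The approximations above and the convergence $B_m\to B$ therefore persist under this conditioning. ∎

### 7.4 The limit distributions

**Proof of Theorem 4.4.** *The variable $V$.* From the formula for $\Gamma(0,0)$,

$$\mathbb EL(s,y)^2=\frac1\pi\iint_{s<t<t'<1}\frac{e^{-y^2t'/2}}{\sqrt{t(t'-t)}}\,dt\,dt' .$$

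Integrating over $y$ and $s$ gives

$$\mathbb EV=\sqrt{\frac2\pi}\int_0^1\frac1{\sqrt{t'}}\int_0^{t'}\sqrt{\frac t{t'-t}}\,dt\,dt'=\frac{\sqrt{2\pi}}3 .$$

We have $\int L^\epsilon(B;s,y)\,dy=\log(1/s)$. The function $y\mapsto\mathbb EL^\epsilon(B;s,y)$ has Gaussian tails uniformly in $\epsilon\le1$, so $\int L(s,y)\,dy=\log(1/s)$ almost surely.

For $s\ge1/2$, $L(s,\cdot)$ vanishes outside the interval $\{B_t/t:1/2\le t\le1\}$. If $\Theta$ is the length of this interval, Cauchy-Schwarz gives $V\ge c/\Theta$. Since $\Theta$ is finite, and is arbitrarily small with positive probability, $V$ is positive and nonconstant. By uniqueness of Laplace transforms, $\sqrt V Z$ is not normal.

*The predictable variation.* Fix $a>1$. By Lemma 7.2(c), the parts of (7.5) with $i\le m/a$ or $|u-\gamma|>a\tau/\sqrt m$ have expectation at most $Cm^{3/2}/a$.

In the remaining part we replace $1\{U_i\le u\}/H(u)$ by 1. Since $X_{i,m}(u)^2$ is nonincreasing in $i$, summation by parts bounds the error at level $u$ by $CX_{1,m}(u)^2\max_{k\le m}k\Delta_k$. By Lemmas 7.1 and 7.2, the integrated error has expectation $O(m)$. What remains is, up to $o(m^{3/2})$ in $L^1$,

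$$\kappa\tau\omega^2m^{3/2}\int_{1/a}^1\int_{-a}^aL_m(s,y)^2\,dy\,ds .$$

Let $V^{a,\epsilon}(x)$ be the last double integral with $L^\epsilon(x;s,y)$ in place of $L_m(s,y)$. This is a positive, bounded, continuous functional of $x$. Lemma 7.4, Lemma 7.2(a) and bounded convergence give

$$\lim_{a\to\infty}\ \limsup_{\epsilon\downarrow0}\ \limsup_m\ \mathbb E\big|m^{-3/2}\langle Y_m\rangle-\kappa\tau\omega^2V^{a,\epsilon}(B_m)\big|=0 .$$

Also $V^{a,\epsilon}(B)\to V$ in $L^1$ as $\epsilon\downarrow0$ and then $a\to\infty$. A diagonal choice of $a$ and $\epsilon$ therefore yields positive $\mathcal F_{w_m}$-measurable variables $V_m$ with

$$V_m\xrightarrow{\mathcal D}V,\qquad\mathbb EV_m\to\mathbb EV,\qquad\mathbb E\big|m^{-3/2}\langle Y_m\rangle-\kappa\tau\omega^2V_m\big|\to0.\tag{7.14}$$

*The martingale CLT.* Let $Y'_m$ be the part of $Y_m$ accumulated at levels $u\le w_m$. By Lemma 7.2(c),

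$$\mathbb E(Y_m-Y'_m)^2=\mathbb E\big(\langle Y_m\rangle-\langle Y'_m\rangle\big)=O(m^{7/5})=o(m^{3/2}).$$

Since $V_m$ is known at level $w_m$, the variable $Z_m=Y'_m/(\kappa\tau\omega^2m^{3/2}V_m)^{1/2}$ is the terminal value of a locally square integrable martingale which starts from zero at that level.

We use Rebolledo's theorem (Andersen et al., 1993, Theorem II.5.1). It states that such terminal values converge to $N(0,1)$ under two conditions: the predictable variation tends to 1 in probability, and the part of it due to jumps larger than any fixed $\delta>0$ tends to 0 in probability. The first condition follows from (7.14) and $V>0$. The second follows from $\sum_i\mathbb EK_{i,m}^4=o(m^3)$ and the tightness of $1/V_m$.

The martingale property and both conditions persist after conditioning on $\{V_m\le v\}\in\mathcal F_{w_m}$, whenever these events have probability bounded below. Hence $(V_m,Z_m)\to(V,Z)$ in distribution, with $Z$ independent of $V$.

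By Lemma 7.3, $(1-\kappa)(R_m-\rho m)=Y_m+o(m^{3/4})$ in $L^2$. Since $\kappa\tau\omega^2/(1-\kappa)^2=\kappa\tau^3$, the first limit follows. The variance formula follows from $\mathbb EY_m^2=\mathbb E\langle Y_m\rangle$ and (7.14). Finally, (7.6) and (7.14) give $Q_m/\langle Y_m\rangle\to1$ in probability, which proves the last limit. ∎

**Proof of Theorem 4.5.** (a) Finiteness holds because $\gamma_k\to\gamma\ne U_i$ almost surely. Put $u=\gamma+\tau y/n$. By (7.3) and Lemma 7.2(b),

$$n\,\mathbb P\{K_{i,\infty}>n\}=\tau\int_{\gamma/2\le u\le1}\mathbb P\{X_{i,\infty}(u)>n\mid U_i\le u\}\,h(u)\,dy+o(1).$$

By Lemma 7.2(a), the integrand is at most $C\min(1,y^{-2})$.

Fix $y\ne0$ and an integer $a>1$. Apply Lemma 7.4 with $m=a^2n^2$, with $s=a^{-4}$, and with $ay$ in place of $y$. By Brownian scaling, $X_{\lceil n^2/a^2\rceil,\,a^2n^2}(u)/n$ converges in conditional distribution to $\omega$ times the local time at zero of $B_t-yt$ during $[a^{-2},a^2]$. The earlier downcrossings have expected number $O(n/a)$, by Lemma 7.2(a). Later ones occur with probability at most $Ce^{-ca^2y^2}$, by (7.2).

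Letting $a\to\infty$, we find that $X_{i,\infty}(u)/n$ converges to $\omega$ times the total local time. The latter is exponential by the strong Markov property, and its mean is $\int_0^\infty\varphi_t(yt)\,dt=1/|y|$. Dominated convergence gives

$$n\,\mathbb P\{K_{i,\infty}>n\}\to\kappa\tau\int_{-\infty}^\infty e^{-|y|/\omega}\,dy=2\kappa\tau\omega=2\rho .$$

(b) Put $u=u_m(y)$. By (7.3) and Lemma 7.2(b),

$$\frac{\mathbb ED_m}{\sqrt m}=\tau\int_0^1\int_{\gamma/2\le u\le1}\mathbb P\{L_m(s,y)>0\mid U_{\lceil ms\rceil}\le u\}\,h(u)\,dy\,ds+o(1).$$

By (7.2), the integrand is at most $Ce^{-csy^2}$, which is integrable on $(0,1)\times\mathbb R$. By Lemma 7.4, the limit is $\kappa\tau$ times the integral over $s$ of the expected length of $\{B_t/t:s\le t\le1\}$.

By time inversion, this set is the range of a Brownian motion over a time interval of length $1/s-1$. Its expected length is $\sqrt{8(1/s-1)/\pi}$. Since $\int_0^1\sqrt{1/s-1}\,ds=\pi/2$, the limit equals $\sqrt{2\pi}\,\kappa\tau$. ∎

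## References

Andersen, P. K., Ø. Borgan, R. D. Gill and N. Keiding (1993). *Statistical Models Based on Counting Processes*. Springer.

Benjamini, Y. and Y. Hochberg (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. B* 57, 289–300.

Bickel, P. J. and M. J. Wichura (1971). Convergence criteria for multiparameter stochastic processes and some applications. *Ann. Math. Statist.* 42, 1656–1670.

Borodin, A. N. (1979). A limit theorem for sums of independent random variables defined on a recurrent random walk. *Dokl. Akad. Nauk SSSR* 246, 786–787.

Chi, Z. (2007). On the performance of FDR control: constraints and a partial solution. *Ann. Statist.* 35, 1409–1431.

Efron, B., R. Tibshirani, J. D. Storey and V. Tusher (2001). Empirical Bayes analysis of a microarray experiment. *J. Amer. Statist. Assoc.* 96, 1151–1160.

Fischer, L., Z. Xu and A. Ramdas (2024). An online generalization of the (e-)Benjamini-Hochberg procedure. arXiv:2407.20683.

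Fisher, A. (2021). Online control of the false discovery rate under "decision deadlines". arXiv:2110.01583.

Genovese, C. and L. Wasserman (2002). Operating characteristics and extensions of the false discovery rate procedure. *J. R. Stat. Soc. B* 64, 499–517.

Hahn, G. (2018). On the expected runtime of multiple testing algorithms with bounded error. arXiv:1807.10801.

Izmirlian, G. (2018). Average power and λ-power in multiple testing scenarios when the Benjamini-Hochberg false discovery rate procedure is used. arXiv:1801.03989.

Kesten, H. and F. Spitzer (1979). A limit theorem related to a new class of self similar processes. *Z. Wahrsch. Verw. Gebiete* 50, 5–25.

Massart, P. (1990). The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality. *Ann. Probab.* 18, 1269–1283.

Neuvial, P. (2008). Asymptotic properties of false discovery rate controlling procedures under independence. *Electron. J. Stat.* 2, 1065–1110.

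Storey, J. D., J. E. Taylor and D. Siegmund (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. *J. R. Stat. Soc. B* 66, 187–205.

Zrnic, T., D. L. Jiang, A. Ramdas and M. I. Jordan (2020). The power of batching in multiple hypothesis testing. *Proc. Mach. Learn. Res.* 108, 3806–3815.
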